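# Theoretical Analysis of Approximate Dynamic Programming with Polynomial Critics of Increasing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error analyses of undiscounted approximate value iteration assume that the critic's error is a small fraction of the state cost at every iteration. This paper asks whether raising the degree $d$ of a least-squares polynomial critic makes that assumption true. For analytic systems and training domains of small radius $r$, the answer depends on the *shape* of the domain. On a box, the iteration converges up to a degree asymptotic to $2\ln(1/r)/\ln a$, where $a$ is the overshoot of the linearized optimal loop. This threshold is sharp for the usual scheme: for every $a>1$, there is a system that exact value iteration solves in two steps and for which *all* degrees above the threshold diverge. On any small ellipsoid, invariant or not, a slightly modified regression converges at *every* degree. It gives stabilizing policies and has relative error at most $(Cr)^{d-1}$ at all iterations. Each of the modifications is shown to be needed.

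## I. Introduction

Value iteration (VI) is a basic scheme of approximate dynamic programming. In approximate VI (AVI), each Bellman update is replaced by a fitted function, the *critic*. Heydari [1] analyzed undiscounted AVI under the hypothesis that the fitting errors satisfy

$$|\epsilon^i(x)|\le c\,U(x,0)\quad\text{for all iterations } i, \tag{1}$$

where $U$ is the stage cost and $c<1$. His implementation fits monomials of degrees $2,\dots,d$ by least squares to random states in a box, and measures $c$ afterwards. When $c$ is too large, a richer critic is recommended. In his example, passing from degree 3 to degree 5 lowered $c$ from about $0.7$ to $0.26$.

Does this remedy work in general? Approximation theory alone does not decide the question, because each target depends on the previous critic. Moreover, successor states usually leave the training domain, so that the previous critic is extrapolated at every iteration.

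Other analyses of undiscounted AVI [2]–[4] also take an error bound as a hypothesis, and the recent study [5] of stopping rules leaves approximation errors to future work. Divergence with particular small regression models is classical [6], [7]. Convergence is known for nonexpansive approximators [8], a class which excludes polynomial regression. The bounds of [9] require discounting and concentrability coefficients, and these coefficients are infinite when successor states leave the sampled region. We know of no result that derives (1) for polynomial least squares uniformly in the degree, or that determines which degrees are safe.

Both are done here for analytic systems on small domains. Theorems 1 and 3 locate the critical degree on a box, including its leading constant. Theorem 2 removes the restriction on the degree by three changes: train on an ellipsoid, keep the constant and linear terms during the regression, and use cubature nodes. Theorem 4 shows that no two of these changes suffice.

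Several ideas are borrowed. Local power series for optimal regulators go back to Al'brekht and Lukes [10], [11]. Letting the dynamics enlarge a domain of holomorphy, and spending the gain on a projection, is the method of Bandtlow and Slipantschuk [12] for linear transfer operators in one variable. Ishikawa [13] studies least-squares approximation of related linear operators in several variables, with bounds for a low-order block of the fitted matrix. The orthogonality of ridge polynomials used below is due, on the disc, to Logan and Shepp [14].

Sections II–IV describe the problem and the two iterations. Section V contains the analysis, Section VI returns to the example of [1], and Section VII concludes.

## II. Optimal Control Problem

Consider the system and cost

$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu,$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. As in [1], $f$ is smooth with $f(0,0)=0$, the function $Q$ is smooth, convex and positive definite, and $R\succ0$. The optimal value function is denoted by $V^*$.

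**Assumption 1.** The functions $f$ and $Q$ are real analytic near the origin. The linear part $Ax+Bu$ of $f$ is stabilizable, and the quadratic part $x^TQ_0x$ of $Q$ is positive definite.

## III. Exact Value Iteration

Exact VI iterates the Bellman operator from zero. A polynomial critic can be unbounded below, so we minimize over a ball of controls:

$$\mathcal TV(x)=\min_{|u|\le\bar u}\big(U(x,u)+V(f(x,u))\big). \tag{2}$$

The radius $\bar u$ will depend on neither the degree nor the size of the training domain.

For $P\succeq0$, put $V_P(x)=x^TPx$ and

$$K_P=(R+B^TPB)^{-1}B^TPA,\qquad F_P=A-BK_P,\qquad \mathcal R(P)=Q_0+K_P^TRK_P+F_P^TPF_P.$$

For the linearized problem, VI is the Riccati recursion $P_{i+1}=\mathcal R(P_i)$ with $P_0=0$. It is standard that $P_i$ tends to a limit $P^*$ and that $F:=F_{P^*}$ has spectral radius below one. We call

$$a:=\max_{k\ge0}\|F^k\|_\infty\ge1$$

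the *overshoot*. It is the largest factor by which linearized optimal trajectories can exceed the cube in which they start.

## IV. Approximate Value Iteration

Let $d\ge2$. Let $\mathcal P_d$ be the real polynomials of total degree at most $d$, and $\mathcal P_d^0$ those without constant or linear terms. The reference domain $\Omega$ is the cube $[-1,1]^n$ or an ellipsoid centered at the origin. It carries a probability measure $\mu$, which may be discrete and may depend on $d$. We consider two linear maps $\Pi$, both of which fix $\mathcal P_d^0$.

- The *pinned fit* is the $L^2(\mu)$ projection onto $\mathcal P_d^0$. This is the fit used in [1].
- The *free fit* is the $L^2(\mu)$ projection onto $\mathcal P_d$, followed by deletion of the constant and linear terms.

Training takes place on $r\Omega$, with $(\Pi_rg)(x)=\Pi[g(r\,\cdot)](x/r)$. The iteration and its errors are

$$\hat V^0=0,\qquad \hat V^{i+1}=\Pi_r\mathcal T\hat V^i,\qquad \epsilon^i=\hat V^{i+1}-\mathcal T\hat V^i .$$

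The policy $h^i$ is the minimizer in (2) for $V=\hat V^i$.

**Definition 1.** AVI *succeeds* with constants $C$ and $\theta<1$ if the minimizers are unique on $r\Omega$ and the following hold.

- **(S1)** On $r\Omega$, inequality (1) holds with $c=(Cr)^{d-1}<1$.
- **(S2)** There is a polynomial $\hat V^\infty$ such that, on $r\Omega$,
$$|\hat V^i(x)-\hat V^\infty(x)|\le C\theta^i|x|^2,\qquad |\hat V^\infty(x)-V^*(x)|\le(Cr)^{d-1}|x|^2.$$
- **(S3)** For $i\ge C$, the policy $h^i$ gives $|x_k|\le C\theta^k|x_0|$ for all $x_0$ in the ball $|x_0|\le1/C$, and this ball contains $r\Omega$.

AVI *diverges* if the sequence $\max_{r\Omega}|\hat V^i|$ is unbounded.

We call the measures *regular* if they are invariant under $x\mapsto-x$ and, for some $\nu$ independent of $d$,

$$\max_\Omega|q|\le d^{\,\nu}\|q\|_{L^2(\mu)}\qquad\text{for all }q\in\mathcal P_d. \tag{3}$$

The uniform measures on the cube and on the unit ball are regular, and the factor in (3) can be taken to be $2(2d)^n$. For the cube, expand in Legendre polynomials. For the ball, Markov's inequality $|\nabla q|\le d^2\max|q|$ shows that $|q|$ is at least half its maximum on some ball of radius $1/(4d^2)$ inside $\Omega$.

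We also use the Bernstein–Walsh inequality [15]:

**(BW)** If a polynomial of total degree $k$ is bounded by $1$ on $[-1,1]^n$, then for $w>1$ it is bounded by $w^k$ on the complex polydisc of radius $(w-1/w)/2$.

In particular, the coefficients of a polynomial of degree $k$ are at most $C^k$ times its maximum on the cube or on the ball.

## V. Theoretical Analyses

### A. Analyticity Analysis

Fix a norm $\|\cdot\|$ on $\mathbb C^n$. For a homogeneous polynomial $p$, let $\|p\|=\sup_{\|z\|\le1}|p(z)|$. A *series* means a real power series $g=\sum_{k\ge2}[g]_k$, where $[g]_k$ is homogeneous of degree $k$. Define

$$\|g\|_\rho=\sum_{k\ge2}\rho^{k-2}\,\|[g]_k\| .$$

The series of finite norm form a Banach space, and $|g(z)|\le\|g\|_\rho\|z\|^2$ for $\|z\|\le\rho$. Conversely, Cauchy's estimate gives $\|[g]_k\|\le\rho^{-k}\sup_{\|z\|\le\rho}|g(z)|$.

**Lemma 1.** Let Assumption 1 hold, and let $P\succeq0$ and $\beta>\|F_P\|$. There are $\delta>0$ and $L\ge1$ such that the following hold for $0<\rho\le\delta$ and all series $V,W$ within distance $\delta$ of $V_P$ in $\|\cdot\|_{\beta\rho}$.

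(i) The function $u\mapsto U(z,u)+V(f(z,u))$ has a stationary point $h_V(z)$, holomorphic for $\|z\|\le\rho$, with $|h_V(z)|\le L\|z\|$ and $\|f(z,h_V(z))\|\le\beta\|z\|$.

(ii) The stationary value $\mathcal SV(z)$ satisfies
$$\|\mathcal SV-\mathcal SW\|_\rho\le\beta^2\|V-W\|_{\beta\rho},\qquad \|\mathcal SV_P-V_{\mathcal R(P)}\|_\rho\le L\rho .$$

(iii) If $\bar u\le\rho/L$ and $x$ is real with $\|x\|\le\bar u/L$, then $h_V(x)$ is the unique minimizer in (2). Thus $\mathcal TV(x)=\mathcal SV(x)$.

*Proof:* Replace $f$, $Q$ and $V$ by $f(\rho z,\rho u)/\rho$, $Q(\rho z)/\rho^2$ and $V(\rho z)/\rho^2$. The radii $\rho$ and $\beta\rho$ become $1$ and $\beta$. On bounded complex sets, $f$ and $Q$ now differ from their linear and quadratic parts by $O(\rho)$, as do their derivatives.

Choose $s>1$, $\tau>0$ and $\beta'<\beta$ such that $\|F_Pz+Bv\|<\beta'$ for $\|z\|\le s$ and $|v|\le\tau$. For small $\delta$, the same bound holds for $f(z,-K_Pz+v)$. On the ball of radius $\beta'$, the first two derivatives of any series $E$ are $O(\|E\|_\beta)$.

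Put $u=-K_Pz+v$. For the linear-quadratic data, the stationarity equation is $2(R+B^TPB)v=0$. For the actual data it therefore has the form $v=\Theta(z,v)$. Here $\Theta$ is holomorphic, $\Theta(0,0)=0$, and $\Theta$ and its first derivatives are $O(\delta)$. The contraction principle gives a unique solution with $|v|\le\tau$. It is holomorphic, real for real $z$, and of size $O(\delta)\|z\|$. Hence

$$\phi_V(z):=f(z,h_V(z))=F_Pz+O(\delta)\|z\|\qquad(\|z\|\le s),$$

which proves (i). By local uniqueness, the series $\mathcal SV$ does not depend on $P$, $\beta$ or $\rho$.

For $V=V_P$, the perturbations are $O(\rho)$. Thus $\mathcal SV_P-V_{\mathcal R(P)}=O(\rho)$ on $\|z\|\le s$. Since $s>1$, Cauchy's estimate gives the second bound in (ii).

For the first bound, let $E=V-W$ and $V_t=W+tE$. Stationarity gives $\frac{d}{dt}\mathcal SV_t=E\circ\phi_{V_t}$. Comparing homogeneous parts gives $\|E\circ F_P\|_1\le\|F_P\|^2\|E\|_\beta$. The difference $E\circ\phi_{V_t}-E\circ F_P$ is $O(\delta)\|E\|_\beta$ on $\|z\|\le s$, and hence also in the norm $\|\cdot\|_1$. Integrate over $t\in[0,1]$ and take $\delta$ small.

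Finally, on a fixed small real neighborhood of the origin, the Hessian in $u$ is $2(R+B^TPB)+O(\delta)\succ0$. For large $L$, the problem in (iii) is therefore strictly convex. Its stationary point is feasible because $|h_V(x)|\le L\|x\|\le\bar u$. ∎

### B. Convergence and Stability Analysis

Near $V_{P^*}$, a suitable norm allows $\beta<1$, so the Bellman update enlarges the ball on which the critic is controlled. The next definition measures how much of this gain is lost in the fit.

**Definition 2.** A family of fits has *growth factor* $b\ge1$ in a given norm if there is $M$, independent of $d$, such that every homogeneous $p$ of degree $k>d$ satisfies

$$[\Pi p]_{k-1}=0,\qquad \|[\Pi p]_l\|\le b^kM^{k-l}\|p\|\quad(2\le l\le d).$$

**Lemma 2.** Let Assumption 1 hold. Suppose that, in some norm, $\|F\|<\theta<1$ and the fits have growth factor $b$. For every sufficiently small $\bar u$, there are $C$ and $r_0>0$ such that AVI succeeds with constants $C,\theta$ whenever

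$$r^2\max\{1,(b\theta)^d\}\le r_0^2 .$$

*Proof: Step 1: the fit.* Let $p$ be homogeneous of degree $k>d$, and suppose that $\eta:=bMr/\rho\le1/2$. Since $[\Pi_rp]_l=r^{k-l}[\Pi p]_l$ and $b^k\le b^db^{k-l}$,

$$\|\Pi_rp\|_\rho\le2\eta^2b^d\|p\|_\rho\le2\eta^2b^d\theta^{d-1}\|p\|_{\rho/\theta}. \tag{4}$$

Parts of degree at most $d$ are reproduced exactly. Given any $\rho_*>0$, a sufficiently small $r_0$ therefore ensures that

$$\|\Pi_rg\|_\rho\le\|g\|_{\rho/\theta}\qquad\text{for all series }g\text{ and all }\rho\ge\rho_* . \tag{5}$$

*Step 2: contraction.* Let $\delta$ be given by Lemma 1 for $(P^*,\theta)$. Choose $i_0$ with $\|V_{P_{i_0}}-V_{P^*}\|\le\delta/2$, and $\beta\ge1$ exceeding $\|F_{P_i}\|$ for all $i<i_0$. Let $L$ be valid for $(P^*,\theta)$ and for these finitely many pairs $(P_i,\beta)$. Put

$$\rho_i=(\theta/\beta)^i\rho_0,\qquad \rho_*=\rho_{i_0},\qquad D_i=\|\hat V^i-V_{P_i}\|_{\rho_i}.$$

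We choose $\rho_0$ first, then $\bar u\le\rho_*/L$. We then choose $r_0$ so that (5) holds and $r\Omega$ lies in the ball $\|x\|\le\bar u/L$.

As long as Lemma 1 applies, $\hat V^{i+1}=\Pi_r\mathcal S\hat V^i$. Since $\Pi_r$ fixes quadratic forms, Lemma 1(ii) and (5) give

$$D_0=0,\qquad D_{i+1}\le\beta^2D_i+L\rho_0\quad(i<i_0).$$

For small $\rho_0$, the lemma thus applies at all these steps, and $D_{i_0}\le\delta/2$. We also require that $L\rho_*/\theta\le(1-\theta^2)\delta$.

Now $\hat V^{i_0}$ lies in $\mathcal B=\{V:\|V-V_{P^*}\|_{\rho_*}\le\delta\}$. Apply Lemma 1 for $(P^*,\theta)$ with $\rho=\rho_*/\theta$. Together with (5), it shows that both $\mathcal S$ and $\Pi_r\mathcal S$ map $\mathcal B$ into itself and contract it with ratio $\theta^2$. Denote their fixed points by $W$ and $\hat V^\infty$. This proves the first bound in (S2). Lemma 1(i) and (iii) give (S3) and the uniqueness of the minimizers.

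*Step 3: the errors.* The targets $g=\mathcal S\hat V^i$, for $0\le i\le\infty$, have a common bound $C_1$ in $\|\cdot\|_{\rho_*}$. Let $\varrho=C_2r$, where $C_2\ge2bM$ and $\Omega\subset\{\|z\|\le C_2\}$. We may assume that $\varrho\le\rho_*$. The first inequality in (4) gives

$$\|g-\Pi_rg\|_\varrho\le(1+b^d)(\varrho/\rho_*)^{d-1}C_1\le(Cr)^{d-1}.$$

As $Q_0\succ0$, this yields (S1) after enlarging $C$ and reducing $r_0$. Lemma 1(ii) at radius $\varrho/\theta$ also gives

$$\|\hat V^\infty-W\|_\varrho\le\theta^2\|\hat V^\infty-W\|_\varrho+(Cr)^{d-1}.$$

It remains to show that $W=V^*$ near the origin. By telescoping, the policy $h_W$ has cost $W(x_0)$. Consider any control sequence with cost at most $W(x_0)$. Since $Q$ is convex and positive definite, for small $x_0$ it satisfies $\|x_k\|\le\bar u/L$, $|u_k|\le\bar u$ and $x_k\to0$. Summing $W(x_k)\le U(x_k,u_k)+W(x_{k+1})$ shows that its cost is at least $W(x_0)$. ∎

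**Lemma 3.** For regular measures on the cube, both fits have every $b>1$ as a growth factor in the maximum norm.

*Proof:* Write $\mathrm{poly}(k)$ for factors bounded by a fixed power of $k$. Bernstein's inequality $|q'(0)|\le k\max_{[-1,1]}|q|$ shows that deleting the affine part of a polynomial of degree $k$ multiplies its maximum on the cube by at most $2+nk$. With (3), it follows that both fits have operator norm $\mathrm{poly}(d)$ for the supremum on $\Omega$.

Let $|\alpha|=k>d$ and $w>1$. The identity $t^j=2^{-j}\sum_i\binom ji T_{|j-2i|}(t)$ expands $x^\alpha$ in products of Chebyshev polynomials. The coefficients $c_{\alpha'}$ are nonnegative and satisfy

$$\sum_{\alpha'}c_{\alpha'}w^{|\alpha'|}\le2^n\Big(\frac{w+1/w}2\Big)^k .$$

Truncate the expansion at total degree $d$ and delete the affine part, obtaining $q\in\mathcal P_d^0$. The deleted part is, up to sign, the affine part of the truncation error. Since $x^\alpha-\Pi x^\alpha=(I-\Pi)(x^\alpha-q)$,

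$$\max_\Omega|x^\alpha-\Pi x^\alpha|\le\mathrm{poly}(k)\,w^{-d}\Big(\frac{w+1/w}2\Big)^k .$$

Apply (BW), and then Cauchy's estimate at radius $(w-1/w)/2$. For $l\le d$, this gives

$$\|[\Pi x^\alpha]_l\|\le\mathrm{poly}(k)\Big(\frac{w^2+1}{w^2-1}\Big)^kw^{2(k-l)} .$$

A homogeneous $p$ of degree $k$ has at most $(k+1)^n$ coefficients, each bounded by $\|p\|$. Choose $w$ with $(w^2+1)/(w^2-1)<b$, and absorb the remaining constant into $M$. Finally, $\Pi$ preserves parity, so $[\Pi p]_{k-1}=0$. ∎

**Theorem 1.** Let Assumption 1 hold, and use either fit with regular measures on the cube. For every $b>a$ and every sufficiently small $\bar u$, there is $r_0>0$ such that AVI succeeds whenever $r^2b^d\le r_0^2$. The constants do not depend on $r$ or $d$.

*Proof:* Choose $\vartheta<1$ so close to $1$ that $a':=\sup_k\vartheta^{-k}\|F^k\|_\infty<b$. Define $\|z\|=\sup_k\vartheta^{-k}\|F^kz\|_\infty$. Then $\|F\|\le\vartheta$ and $\|z\|_\infty\le\|z\|\le a'\|z\|_\infty$.

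For homogeneous $p$ of degree $k$, the associated norms satisfy $\|p\|\le\|p\|_\infty\le(a')^k\|p\|$. The growth factor $b/a'$ from Lemma 3 thus becomes $b$ in the new norm. Apply Lemma 2 with any $\theta\in(\vartheta,1)$. ∎

The restriction on $d$ comes from changing between the norm that suits the cube and the norm that suits the dynamics. On an ellipsoid, the free fit suits every norm.

**Theorem 2.** Let Assumption 1 hold, and let $\Omega$ be any ellipsoid centered at the origin. Use the free fit, with a measure $\mu$ whose moments up to degree $3d$ equal those of the uniform measure. For every sufficiently small $\bar u$, there is $r_0>0$ such that AVI succeeds for all $r\le r_0$ and **all** $d\ge2$. The constants do not depend on $r$ or $d$.

*Proof:* After a linear change of coordinates, $\Omega$ is the unit ball. Fix a norm with $\|F\|<\theta<1$. By Lemma 2, it suffices to establish the growth factor $b=1/\theta$.

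First let $\mu$ be uniform. For a unit vector $\xi$, the variable $t=\xi^Tx$ has density proportional to $(1-t^2)^{(n-1)/2}$. This measure on $[-1,1]$ inherits regularity from the ball. Let $G_j$ be its monic orthogonal polynomials.

The slice $\xi^Tx=t$ is a ball of radius $\sqrt{1-t^2}$, whose odd central moments vanish. Hence the mean over the slice of a polynomial of degree below $j$ is a polynomial in $t$ of degree below $j$. It follows that $G_j(\xi^Tx)$ is orthogonal to $\mathcal P_{j-1}$. Consequently,

$$\Pi(\xi^Tx)^k=\sum_lc_l\,(\xi^Tx)^l,$$

where $\sum_lc_lt^l$ is the one-dimensional free fit of $t^k$. Lemma 3 in dimension one gives $|c_l|\le b^kM^{k-l}$, and $c_l=0$ when $k-l$ is odd.

The powers $(\xi^Tx)^k$ span the homogeneous polynomials of degree $k$. Checking on these powers shows that, for even $k-l$,

$$[\Pi p]_l=c_l\,\frac{l!}{k!}\,\Delta^{(k-l)/2}p, \tag{6}$$

where $\Delta$ is the Laplacian. In any norm, Cauchy's estimate on a circle of radius $1/k$ gives $\|\partial_vp\|\le3k\|p\|$ for $\|v\|=1$. Hence $\|\Delta p\|\le\omega^2k(k-1)\|p\|$, with $\omega$ depending only on the norm. By (6),

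$$\|[\Pi p]_l\|\le b^k(M\omega)^{k-l}\|p\| .$$

Now let $\mu$ only match moments up to degree $3d$. For $k\le2d$, the polynomial $\Pi p$ is unchanged. For $k>2d$, inequality (3) still holds, and $k\le2(k-l)$. With (BW), this gives $\|[\Pi p]_l\|\le C^k\|p\|\le C^{2(k-l)}\|p\|$. Also $[\Pi p]_{k-1}=0$, since $k-1>d$. ∎

By Tchakaloff's theorem [16], the moment condition can be met by at most $\binom{3d+n}{n}$ states in $\Omega$ with positive weights. On a *fixed* domain with $r\le r_0$, relative accuracy $\varepsilon$ therefore needs degree $O(\ln(1/\varepsilon))$, a sample of $O(\ln^n(1/\varepsilon))$ states, and $O(\ln(1/\varepsilon))$ iterations. The region of attraction contains the whole training domain, although trajectories may leave it.

**Remark 1.** Smoothness cannot replace analyticity in Theorem 2. Write $x=(t,s)$, and take $f=(0,2t)$ and $Q=|x|^2+g(s)$. Let $g$ be smooth, convex, flat at $0$ and positive elsewhere. On the disc with uniform measure, the iteration stops at

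$$\hat V^2=|x|^2+4t^2+g_d(s)+g_d(2t),$$

where $g_d$ is the one-dimensional free fit of $g$ on $[-r,r]$. If $g_d(2r)$ were bounded in $d$, taking successive differences would show that the Chebyshev coefficients of the second kind of $g$ decay geometrically. Then $g$ would be analytic at $0$, which it is not. So (S2) fails.

### C. Divergence Analysis

For $a>1$ and $x=(t,s)$, consider

$$f(x,u)=(0,\psi(t)),\qquad \psi(t)=\frac{at}{\sqrt{1-t^2}}\quad(|t|\le1/2),\qquad U=|x|^2+u^2, \tag{7}$$

with $\psi$ extended smoothly to $\mathbb R$. Assumption 1 holds and the overshoot is $a$. Every state reaches the origin in two steps, so exact VI reaches $V^*=|x|^2+\psi(t)^2$ in two iterations.

**Theorem 3.** Apply the pinned fit with uniform measure on the square to (7). There is $C_a$ such that AVI diverges whenever

$$0<r\le1/2\qquad\text{and}\qquad r^2a^d\ge C_a\,d .$$

In that case the errors grow geometrically, so (1) fails for every finite $c$.

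*Proof:* See the Appendix.

Theorems 1 and 3 identify the critical degree for systems with overshoot $a>1$:

$$d^*(r)=\frac{2\ln(1/r)}{\ln a}.$$

Fix $\varepsilon>0$. For each such system, and small $\bar u$ and $r$, all degrees up to $(1-\varepsilon)d^*$ succeed. For system (7) and small $r$, all degrees above $(1+\varepsilon)d^*$ diverge.

**Remark 2.** As in the example of [7], the control plays no role in (7). One may instead take $f=(u,\psi(t))$, whose linearization is controllable. The critics are then even in each variable, so a unique minimizer must be $u=0$. Either uniqueness is lost or the same divergent sequence results, and in neither case does AVI succeed.

The last result shows that Theorem 2 fails if any one of its three ingredients is removed. Case (c) includes the randomly sampled scheme of [1].

**Theorem 4.** Let $n=2$, and consider any of the following schemes:

(a) the pinned fit with uniform measure on the disc;

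(b) the free fit with uniform measure on the square;

(c) either fit on either domain, with $N$ independent uniform samples of equal weight, drawn once, where $d^7\le N\le2^d$.

There are a system satisfying Assumption 1 and a constant $\gamma>0$ such that, for all small $r$, AVI diverges at every even degree between $\gamma\ln(1/r)$ and $2\gamma\ln(1/r)$. In case (c), this holds with probability at least $0.9$ for each such degree.

*Proof:* See the Appendix.

## VI. Example: Orbital Maneuver Problem

The discretized spacecraft model of [1] is analytic near the origin and has a controllable linearization, so Assumption 1 holds. Its first position coordinate obeys $X_{k+1}=X_k+\Delta t\,\dot X_k$, whatever the control. Thus $a\ge1+\Delta t$, and no policy makes a centered box invariant. Extrapolation of the critic cannot be avoided by shrinking the box.

Theorem 2 gives a training scheme for this model that satisfies (1) at every degree and every iteration. It needs at most $\binom{13}4=715$ weighted states for degree 3 and $\binom{19}4=3876$ for degree 5, compared with the 500 and 2000 random states used in [1].

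The radius $r_0$ depends on the system, including $\Delta t$, and has not been computed. We do not claim that it covers the radii used in [1], or that this particular model diverges on a box.

## VII. Conclusions

Raising the degree of a least-squares critic does not in general secure the error bound on which the theory of undiscounted AVI rests. On a small box, the worst-case critical degree is asymptotic to $2\ln(1/r)/\ln a$. With the free fit at cubature nodes of a small ellipsoid, the bound holds for every analytic system satisfying Assumption 1, and its constant decays geometrically in the degree. The convergence results are local. Whether any shape other than an ellipsoid has the same property remains open.

## Appendix

In both proofs, states are divided by $r$ and values by $r^2$. The training domain becomes $\Omega$, and $\psi$ becomes $\psi_r(t)=\psi(rt)/r$.

For a uniform measure, let $\mathcal K\in\mathcal P_d$ be the reproducing kernel at the origin, so that $\int q\mathcal K\,d\mu=q(0)$ for $q\in\mathcal P_d$. If $g$ is even and $\bar g$ is its projection onto $\mathcal P_d$, then its pinned fit is

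$$\Pi g=\bar g-\bar g(0)\,\mathcal K/\mathcal K(0). \tag{8}$$

Indeed, the right side belongs to $\mathcal P_d^0$, and its difference from $g$ is orthogonal to $\mathcal P_d^0$.

***Proof of Theorem 3.*** All targets are even, so an odd degree gives the same iteration as the preceding even degree. By enlarging $C_a$, we may assume that $d$ is even and large. Constants below depend only on $a$. The facts used about the Legendre polynomials $\mathsf P_j$ can be found in [17].

*Step 1: a scalar recursion.* For even $j$, the numbers $\omega_j=(2j+1)\mathsf P_j(0)^2$ increase from $1$ to $4/\pi$. By the Christoffel–Darboux formula, the one-dimensional kernel at $0$ is

$$k_d(t)=(d+1)\mathsf P_d(0)\frac{\mathsf P_{d+1}(t)}t=\chi\prod_{j=1}^{d/2}(t^2-t_j^2),$$

where $\chi\ne0$ and the $t_j$ are the positive zeros of $\mathsf P_{d+1}$. On the square,

$$\mathcal K(0,s)=\sum_{j\le d,\ j\text{ even}}\omega_j\,k_{d-j}(s),\qquad 0<\mathcal K(0)\le2d^2 .$$

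Define

$$\kappa(s)=1-\frac{\mathcal K(0,s)}{\mathcal K(0)},\qquad \ell(q)=\frac12\int_{-1}^1q(\psi_r(t))\,k_d(t)\,dt .$$

With $q^i(s)=\hat V^i(0,s)$, the target is $|x|^2+q^i(\psi_r(t))$. The projection onto $\mathcal P_d$ of a function of $t$ is its one-dimensional projection. Hence (8) gives $q^{i+1}=s^2+\ell(q^i)\kappa$. It follows that $q^i=s^2+\alpha_i\kappa$ for $i\ge1$, where

$$\alpha_1=0,\qquad \alpha_{i+1}=\ell(s^2)+\lambda\alpha_i,\qquad \lambda:=\ell(\kappa). \tag{9}$$

*Step 2: the zeros of $\kappa$.* The polynomial $\kappa$ is even and has leading coefficient $-\chi/\mathcal K(0)$. Denote its zeros by $\pm z_1,\dots,\pm z_{d/2}$, with $z_1=0$. Let

$$\zeta(s)=\frac{s^2}{a^2+r^2s^2},\qquad \Psi(s)=s+\sqrt{s^2-1},$$

with the branch for which $|\Psi|>1$ off $[-1,1]$. Choose an ellipse $\Gamma=\{|\Psi|=w\}$, $w>1$, so thin that $|\zeta(s)|\le1/a$ and $|rs/a|^2\le1/2$ on and inside it, for all $r\le1/2$.

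Uniformly on $\Gamma$, we have $\mathsf P_{j+1}/\mathsf P_j\to\Psi$. Hence $k_{d-2}/k_d\to y:=-\Psi^{-2}$, and $|k_{d-j}/k_d|\le Cw^{-j/2}$ for even $j\le d$. In particular, $\mathcal K(0)/k_d\to0$. Dominated convergence gives

$$-\mathcal K(0)\,\frac{\kappa}{k_d}\longrightarrow\Phi:=\sum_{j\ge0}\omega_{2j}y^j\qquad\text{uniformly on }\Gamma .$$

By the monotonicity of the $\omega_{2j}$, we have $|(1-y)\Phi-1|\le4/\pi-1<1$. Since $|y|<1$, the function $\Phi$ has a single-valued logarithm on $\Gamma$. For large $d$, the left side therefore has a single-valued logarithm, bounded independently of $d$.

By the argument principle, all zeros of $\kappa$ lie inside $\Gamma$. Let $\varphi$ be even and holomorphic on and inside $\Gamma$. Integrating $\varphi$ against the differential of that logarithm, and then integrating by parts, gives

$$\Big|\sum_j\varphi(z_j)-\sum_j\varphi(t_j)\Big|\le C\max_\Gamma|\varphi'| . \tag{10}$$

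The sums used below are real, because $\kappa$ has real coefficients. Taking $\varphi=\zeta^l$ and using $0\le\zeta(t_j)\le t_j^2/a^2$, we get

$$S_l:=\sum_jt_j^{2l}-\sum_j\zeta(z_j)^l\ge(1-a^{-2})\sum_jt_j^{2l}-Cl\,a^{-l}.$$

The number of $j$ with $t_j^2\ge a^{-1/2}$ tends to infinity with $d$. For large $d$, it follows that $S_l\ge0$ for all $l\ge1$ simultaneously. Therefore the power series

$$\prod_j\frac{1-\zeta(z_j)X}{1-t_j^2X}=\exp\Big(\sum_{l\ge1}\frac{S_l}{l}X^l\Big)=:\sum_{l\ge0}E_lX^l \tag{11}$$

has $E_0=1$ and all $E_l\ge0$.

Next put $Z=\prod_j(a^2+r^2z_j^2)$. Taking $\varphi=\ln(1+r^2s^2/a^2)$ in (10) gives, for large $d$,

$$\ln(Z/a^d)\ge\frac{r^2}{2a^2}\sum_jt_j^2-Cr^2\ge0 .$$

*Step 3: the size of $\lambda$.* Let $\Upsilon(t)=\chi\prod_j(t^2-\zeta(z_j))$. Substituting $\psi_r^2=a^2t^2/(1-r^2t^2)$ gives

$$\kappa(\psi_r(t))=-\frac Z{\mathcal K(0)}\,\Upsilon(t)\,(1-r^2t^2)^{-d/2}.$$

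By (11) with $X=t^{-2}$, for every $m\ge0$ the polynomial

$$t^{2m}\Upsilon(t)-k_d(t)\sum_{l<m}E_l\,t^{2(m-l)}$$

has degree at most $d$. It vanishes at $0$; for $m=0$ this is because $z_1=0$. It is therefore orthogonal to $k_d$. Writing $I_m=\frac12\int_{-1}^1t^{2m}k_d^2\,dt>0$, we obtain

$$\lambda=-\frac Z{\mathcal K(0)}\sum_{m\ge1}\binom{d/2+m-1}{m}r^{2m}\sum_{l<m}E_lI_{m-l}.$$

All terms of the double sum are nonnegative, and

$$I_1=\frac{\omega_d\,(d+1)^2}{(2d+1)(2d+3)}\ge\frac14 .$$

Keeping only $m=1$ yields

$$\lambda\le-\frac{r^2a^d}{16\,d},$$

so $\lambda<-1$ when $C_a$ is large.

The same division argument, with $\Upsilon$ replaced by $\chi t^d$, shows that $\chi\int t^{d+2m}k_d\,dt>0$ for $m\ge1$. The positive even powers up to $t^d$ are orthogonal to $k_d$. Since $\psi_r^2=a^2\sum_{m\ge1}r^{2m-2}t^{2m}$, it follows that $\ell(s^2)\ne0$.

By (9), $|\alpha_i|$ grows geometrically, so AVI diverges. Finally,

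$$\epsilon^i=(\Pi-I)(\psi_r^2+\alpha_i\,\kappa\circ\psi_r).$$

The rational function $\kappa\circ\psi_r$ has poles at $\pm1/r$, so it is not fixed by $\Pi$. The errors therefore grow geometrically as well. ∎

***Proof of Theorem 4.*** Let $j=2$ in cases (a) and (b), and $j=1$ in case (c). Take $\xi=(1,1)$ and $v=(1,-1)$ in case (b), and $\xi=(1,0)$ and $v=(0,1)$ otherwise. Define

$$\pi_k(s)=\big(\Pi(\xi^Tx)^k\big)(sv).$$

Since $\xi^Tv=0$, we have $\pi_k=0$ for $2\le k\le d$. For a polynomial $q(s)$, let $q_d$ be its coefficient of $s^d$, and $|q|$ the sum of the moduli of its coefficients.

*Step 1: two estimates.* We claim that there is $H\ge2$ such that, for large even $d$,

$$|\pi_k|\le H^k\quad(k>d),\qquad |(\pi_{d+j})_d|\ge H^{-d}. \tag{12}$$

In case (c), the claim is that (12) holds with probability at least $0.9$. The upper bound follows from (BW) whenever (3) holds.

In case (a), the proof of Theorem 2 shows that the projection of $t^{d+2}$ onto $\mathcal P_d$ is $t^{d+2}-G_{d+2}(t)$. Here $G_{d+2}$ is the monic Chebyshev polynomial of the second kind, so $|G_{d+2}(0)|=2^{-d-2}$. By (8),

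$$\pi_{d+2}(s)=-G_{d+2}(0)\big(1-\mathcal K(0,s)/\mathcal K(0)\big).$$

The kernel $\mathcal K$ is radial. As a function of $y=|x|^2$, it is an orthogonal polynomial of degree $d/2$ for the weight $y$ on $[0,1]$. Its zeros lie in $(0,1)$, so the leading coefficient of $\mathcal K/\mathcal K(0)$ has modulus at least $1$. This proves (12).

In case (b), the projection of a monomial of degree $d+2$ is that monomial minus a product of monic Legendre polynomials $t^l-\frac{l(l-1)}{2(2l-1)}t^{l-2}+\cdots$. Hence

$$(\pi_{d+2})_d=\sum_l(-1)^l\binom{d+2}l\frac{l(l-1)}{2l-1}=(d+1)(d+2)\int_0^1t^2(1-t^2)^d\,dt\ge\frac{(3/4)^d}{24}.$$

In case (c), consider the empirical Gram matrix of the first $N-1$ samples in an orthonormal basis of $\mathcal P_d$. The dimension is $O(d^2)$, and the sum of the squared basis functions is $O(d^4)$ by the bound stated after (3). The expected squared Frobenius distance from the identity is thus $O(d^6/N)$. With probability tending to one, the matrix is therefore at least $I/2$. Condition on first $N-1$ samples with this property. Then (3) holds for the full sample, with a fixed $\nu$.

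Let $\phi$ be the vector of monomials used in the regression, and let $\mathbf e$ select the monomial $s^d$. Let $G=\sum\phi\phi^T$ over the first $N-1$ samples, and let $q$ be the least-squares fit of $t^{d+1}$ on them. If $y$ is the last sample, the recursive least-squares formula gives

$$(\pi_{d+1})_d=c_0+\frac{\big((\xi^Ty)^{d+1}-q(y)\big)\,\mathbf e^TG^{-1}\phi(y)}{1+\phi(y)^TG^{-1}\phi(y)},$$

where $c_0$ does not depend on $y$. The denominator is $1+O(d^4/N)\le2$.

Over the common denominator, the numerator is a polynomial in $y=(t,s)$ of degree $2d+1$. Its coefficient of $t^{d+1}s^d$ is

$$\mathbf e^TG^{-1}\mathbf e\ge(\mathbf e^TG\mathbf e)^{-1}\ge1/N\ge2^{-d}.$$

By (BW), its maximum modulus on $\Omega$ is at least $C^{-d}$.

The Brudnyi–Ganzburg inequality [18] states that $\max_\Omega|p|\le(4n\operatorname{vol}\Omega/\operatorname{vol}E)^k\sup_E|p|$ for a polynomial $p$ of degree $k$ and a measurable subset $E$ of a convex body $\Omega\subset\mathbb R^n$. The modulus of the numerator therefore exceeds $200^{-2d-1}C^{-d}$ with conditional probability at least $0.96$. This proves the claim.

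*Step 2: an expanding cone.* Take

$$f(x,u)=\psi(\xi^Tx)\,v,\qquad \psi(t)=H^{13}\,t\exp(t^j),\qquad U=|x|^2+u^2 .$$

The linear part of $f$ is nilpotent, so Assumption 1 holds. With $\gamma=j/(12\ln H)$, the stated range of degrees is

$$H^{-12d}\le r^j\le H^{-6d}.$$

The restrictions $q^i(s)=\hat V^i(sv)$ satisfy $q^{i+1}=q^1+\mathcal Mq^i$, where $q^1=(v^Tv)s^2$ and

$$\mathcal Ms^k=H^{13k}\sum_{l\ge0}\frac{(kr^j)^l}{l!}\,\pi_{k+jl}.$$

In cases (a) and (b), only even $k$ occur. In every case, the first nonzero term is thus $\sigma_k\pi_{d+j}$ with $\sigma_k>0$. These coefficients satisfy

$$\sigma_d=H^{13d}\,d\,r^j,\qquad \sigma_k\le d\,r^j\sigma_d\quad(k<d).$$

By (12), the later terms have total norm $\sigma_k\,O(d\,r^jH^d)=\sigma_k\,O(dH^{-5d})$.

Let $\mathcal C$ be the set of nonzero $q$ with $|q_d|\ge H^{-3d}|q|$. Uniformly for $q\in\mathcal C$, the estimates above give

$$\mathcal Ms^2=\sigma_2\big(\pi_{d+j}+o(H^{-d})\big),\qquad \mathcal Mq=\sigma_dq_d\big(\pi_{d+j}+o(H^{-d})\big).$$

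For large $d$, each bracket has top coefficient of modulus at least $H^{-d}/2$ and norm at most $2H^{d+j}$. Hence $\mathcal Mq^1\in\mathcal C$ and $\mathcal M\mathcal C\subset\mathcal C$. On $\mathcal C$, the map $\mathcal M$ multiplies $|q_d|$ by at least $\sigma_dH^{-d}/2\ge d/2>1$. The differences $q^{i+1}-q^i=\mathcal M^iq^1$ are therefore unbounded, and AVI diverges. ∎
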